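\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[top=26mm, bottom=26mm, left=30mm, right=30mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\T}{{\rm t}}
\newcommand{\Ehss}{E_{\rm hss}}
\newcommand{\Ehod}{E_{\rm hodlr}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{\large Near-optimal factorization of structured matrices\\
from few matrix-vector products}

\vspace{4mm}

\begin{minipage}{125mm}
\textbf{Abstract:} An $N\times N$ matrix that is exactly Hierarchically
Semi-Separable (HSS) of rank $k$ can be factored from $2(k+10)$
matrix-vector products and $O(Nk)$ of its entries. This paper shows that,
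with the same two kinds of access, the number of products need not grow with
$k$ and the matrix need not have any exact structure. For an arbitrary
matrix, $\min\{k+3,\lceil\log N/\log\log N\rceil\}$ products and
$Nk\,{\rm polylog}(N)$ entries yield an HSS approximation of rank $k$ whose
Frobenius error is within a factor $O(\sqrt{\log (N/k)})$ of the best
possible. Earlier methods with this guarantee use either $O(k\log(N/k))$
products or all $N^{2}$ entries. A constant number of products suffices if
$N^{1+\delta}k$ entries may be evaluated, for any fixed $\delta>0$. The same
scheme comes within a factor $1+\varepsilon$ of the optimum when the bases
are not required to be nested. A matrix of exact rank $k$ is recovered from a
single product and $O(Nk\log(N/k))$ entries.
\end{minipage}
\end{center}

\section{Introduction}

Many fast solvers for integral and differential equations operate on matrices
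whose off-diagonal blocks have low rank. Two common formats are the
``Hierarchically Off-Diagonal Low Rank'' (HODLR) matrices and the subclass of
``Hierarchically Semi-Separable'' (HSS) matrices, whose bases are nested
across levels \cite{xia}. Both are defined in Section \ref{sec:HSS}. Before
such a solver can be used, the representation has to be computed.

Martinsson \cite{martinsson} gave a randomized scheme for this task when both
matrix-vector products and individual entries are available. For an
$N\times N$ matrix $A$ of HSS rank $k$, it uses $2(k+10)$ products with $A$
and $A^{\T}$, $O(Nk)$ entries, and $O(Nk^{2})$ operations. It comes with no
bound on the total error when the rank is only approximately $k$.

Much of the later work dispenses with entries. Exact recovery then takes
$O(k\log(N/k))$ products for HODLR matrices \cite{lly} and $O(k)$ products for
HSS matrices \cite{levitt}. For an arbitrary $A$, Chen \textit{et al.}\
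\cite{chen} come within a factor $1+\varepsilon$ of the best HODLR
approximation with $O(k\log^{4}(N/k)/\varepsilon^{3})$ products, and prove that
$\Omega(k\log(N/k)+k/\varepsilon)$ are needed. Amsel \textit{et al.}\
\cite{amsel} come within a factor $O(\sqrt{\log(N/k)})$ of the best HSS
approximation with $O(k\log(N/k))$ adaptively chosen products, and Yesypenko
\cite{yesypenko} extends this to $\mathcal{H}^{2}$-matrices. These error bounds
rely on new random vectors being drawn on every level. Whether $O(k)$ products
suffice is left open in \cite{amsel}.

Here we return to the setting of \cite{martinsson} and obtain error bounds of
the same strength from far fewer products. Let $T_{\rm mult}$ be the cost of
one product $x\mapsto Ax$, let $T_{\rm entry}$ be the cost of one entry, and let
$T_{\rm flop}$ be the cost of one arithmetic operation or random number. We take
$N=m\,2^{P}\geq 4$, where $P\geq1$ is the depth of the tree and the leaf size $m$
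satisfies $k\leq m\leq 2k$. Let $\Ehod\leq\Ehss$ be the distances from $A$ to
the HODLR and the HSS matrices of rank $k$, in the Frobenius norm $\|\cdot\|$.
The symbol $\tO$ hides a fixed polynomial in $\log N$ and $1/\varepsilon$.

\begin{thm}
\label{thm:main}
Let $A$ be any real $N\times N$ matrix, and let $0<\varepsilon\leq1$.
\begin{enumerate}
\item[(a)] At a cost
\begin{equation}
\label{eq:costa}
T_{\rm mult}\times\min\Bigl\{k+3,\ \Bigl\lceil\frac{\log N}{\log\log N}\Bigr\rceil\Bigr\}
+T_{\rm entry}\times\tO(Nk)+T_{\rm flop}\times\tO(Nk^{2}),
\end{equation}
one can compute an HODLR matrix $B$ and an HSS matrix $C$, both of rank $k$ and
in factored form, such that with probability at least $0.9$,
\begin{equation}
\label{eq:error}
\|A-B\|\leq(1+\varepsilon)\,\Ehss,\qquad \|A-C\|\leq 7\sqrt{P}\,\Ehss.
\end{equation}
\item[(b)] For every integer $1\leq s\leq\lceil\log N\rceil$, the same can be
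done at a cost
\begin{equation}
\label{eq:costb}
T_{\rm mult}\times s+T_{\rm entry}\times\tO(N^{1+2/s}k)
+T_{\rm flop}\times\tO(N^{1+2/s}k^{2}),
\end{equation}
with the stronger bound $\|A-B\|\leq(1+\varepsilon)\,\Ehod$.
\item[(c)] If $A$ is an HODLR or HSS matrix of rank $k$, then an exact
factorization in that format is obtained with probability one at a cost
$$
T_{\rm mult}\times1+T_{\rm entry}\times N(m+3kP)+T_{\rm flop}\times O(Nk^{2}P).
$$
\end{enumerate}
In all cases the products are taken in one batch, with independent Gaussian
vectors, and no product with $A^{\T}$ is used.
\end{thm}

Part (a) always uses fewer than half the products of \cite{martinsson}. Its HSS
error factor has the same order as the one proved in \cite{amsel}, even for the
variant there that reads the whole matrix. In part (b) with fixed $s$, the
number of products is independent of $N$, $k$ and $\varepsilon$. No cost depends
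on the singular values of $A$, and no smoothness or incoherence is assumed.

The number of entries and operations in (\ref{eq:costa}) is larger than in
\cite{martinsson} by polylogarithmic factors. Since entries are used, the
theorem does not settle the question of \cite{amsel} for methods restricted to
products. Section \ref{sec:lower} shows that entries are indispensable when
there are fewer than $k$ products, and that at least one product is needed. All
statements concern exact arithmetic, with an SVD charged at its usual cost.

The main difficulty is that one sample matrix must serve all levels, while the
quantities computed from it depend on that sample. We use the sample only to
decide which rows to read. We then compare the rows that are read with a
reference sequence of rows that is independent of the sample.

\section{Preliminaries}

This section fixes notation and collects the facts about a single block that we
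need. They are variants of known results, and proofs are included for
completeness.

\subsection{Notation}
Vectors carry the Euclidean norm and matrices the Frobenius norm. We write
$A(I,J)$, $A(I,:)$ and $A(:,J)$ for submatrices, whose rows and columns keep
their original indices. A ``projector'' is an orthogonal projector, a
``Gaussian'' matrix has independent standard normal entries, and $\log$ is to
base $2$.

\subsection{Low rank factorizations}
Let $M$ be an $n\times n$ matrix with $n\geq k$, and let $U_{\star}$ hold $k$
leading left singular vectors of $M$. For a projector $\Pi$, set
$$
\theta=\|(I-U_{\star}U_{\star}^{\T})M\|^{2},\qquad
e(\Pi)=\|M(I-\Pi)\|^{2},\qquad
x(\Pi)=\|U_{\star}^{\T}M(I-\Pi)\|^{2}.
$$
Thus $\theta$ is the smallest squared error at rank $k$. Neither $e$ nor $x$
increases when the range of $\Pi$ is enlarged. By Pythagoras' theorem,
\begin{equation}
\label{eq:xe}
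x\leq e\leq x+\theta,\qquad
\|M-U_{\star}U_{\star}^{\T}M\Pi\|^{2}=\theta+x.
\end{equation}

\subsection{Low-rank approximations from sampled rows and columns}
The \textit{random pivot sequence} of $M$ is defined as follows
\cite{dv,rpc}. Let $\Pi_{d}$ project onto the span of the first $d$ chosen rows,
with $\Pi_{0}=0$, and write $e_{d}=e(\Pi_{d})$ and $x_{d}=x(\Pi_{d})$. If
$e_{d}>0$, the next row is $i$ with probability
$\|M(i,:)(I-\Pi_{d})\|^{2}/e_{d}$. If $e_{d}=0$, the sequence ends and all later
projectors equal $\Pi_{d}$.

The next proof combines a determinant argument in the manner of \cite{dv} with
the one-step formula of \cite{rpc}. See \cite{epperly,divan} for recent analyses
of this sequence.

\begin{lem}
\label{lem:pivot}
Let $0<\eta\leq1$, let $b$ be the least integer above $k$ with
$b-k\geq k\log(b+1)$, and let
$r=b+\lceil3k/\eta\rceil=O(k\log(2k)+k/\eta)$. Then $\E\,x_{r}\leq\eta\,\theta$.
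\end{lem}

\begin{proof}
If $\theta=0$, then $e_{k}=0$, since each step lowers the rank of the residual.
So let $\theta>0$. Put $t_{d}=\sum_{j>d}\sigma_{j}(M)^{2}$, so that
$e_{d}\geq t_{d}\geq\theta$ for $d\leq k$.

An ordered list $J$ of $b$ linearly independent rows is chosen with probability
$\det(M(J,:)M(J,:)^{\T})/(e_{0}\cdots e_{b-1})$. Summing over $J$ gives
$\E[e_{0}\cdots e_{b-1}]=b!\,\Sigma_{b}$, where $\Sigma_{b}$ is the elementary
symmetric polynomial of degree $b$ in the numbers $\sigma_{j}(M)^{2}$. The
monomials that use exactly $j$ of the first $k$ of these numbers have sum at most
$$
t_{0}\cdots t_{j-1}\,\frac{\theta^{b-j}}{(b-j)!}
\leq t_{0}\cdots t_{k-1}\,\frac{\theta^{b-k}}{(b-j)!}.
$$
Since $e_{0}\cdots e_{b-1}\geq t_{0}\cdots t_{k-1}\,e_{b}^{b-k}$, we get
$\E(e_{b}/\theta)^{b-k}\leq\sum_{j=0}^{k}b^{j}\leq(b+1)^{k}\leq2^{b-k}$.
Jensen's inequality yields $\E\,x_{b}\leq\E\,e_{b}\leq2\theta$.

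Let $F=M(I-\Pi_{d})M^{\T}$. Choosing row $i$ subtracts $F(:,i)F(i,:)/F(i,i)$ from
$F$, and this has conditional mean $F^{2}/e_{d}$. Also
${\rm trace}(U_{\star}^{\T}F^{2}U_{\star})\geq\|U_{\star}^{\T}FU_{\star}\|^{2}\geq x_{d}^{2}/k$.
By (\ref{eq:xe}), the conditional mean of $x_{d+1}$ is therefore at most
$x_{d}-x_{d}^{2}/(k(x_{d}+\theta))$, a concave function of $x_{d}$. For $d\geq b$
the numbers $X_{d}=\E\,x_{d}\leq2\theta$ thus satisfy
$X_{d+1}\leq X_{d}-X_{d}^{2}/(3k\theta)$. While they are positive, this gives
$1/X_{d+1}\geq1/X_{d}+1/(3k\theta)$. Hence $X_{r}\leq3k\theta/(r-b)\leq\eta\theta$.
\end{proof}

Given $\Pi=QQ^{\T}$, where $Q$ has $d$ orthonormal columns, we estimate $M\Pi$
from a few columns of $M$ by leverage score sampling \cite{dmm}. Fix $q\geq4$,
and let $u_{1},\dots,u_{n}$ be independent and uniform on $(0,1)$. Round
$\max\{q\,\Pi(j,j),1/n\}$ up to an integer power of two, cap the result at $1$,
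and call it $\pi_{j}$. Let $J=\{j:u_{j}\leq\pi_{j}\}$, and let $W$ be diagonal,
with entries $1/\pi_{j}$ on $J$ and $0$ elsewhere. The \textit{fit} of $M$ is
\begin{equation}
\label{eq:fit}
\hat{M}=M\,W\,Q\,G^{-1}Q^{\T},\qquad G=Q^{\T}WQ.
\end{equation}
We set $\hat{M}=0$ if $d=0$ or $G$ is singular. The fit is called \textit{stable}
if $G$ has no eigenvalue below $1/2$. It uses only $M(:,J)$, and
$\E|J|\leq2(qd+1)$. If $\Pi$ grows while $u$ is held fixed, then $J$ grows too.

\begin{lem}
\label{lem:fit}
We have $\hat{M}=\hat{M}\Pi$. For fixed $\Pi$, the fit is stable with
probability at least $1-d\exp(-q/8)$, and
$\E[\|\hat{M}-M\Pi\|^{2}\,1_{\rm stable}]\leq4\,e(\Pi)/q$.
\end{lem}

\begin{proof}
The first claim is immediate. The matrix Chernoff bound \cite[Section 5]{tropp}
states that a sum of independent positive semidefinite $d\times d$ matrices, each
of spectral norm at most $1/q$ and with total mean $I$, has an eigenvalue below
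$1/2$ with probability at most $d\exp(-q/8)$. It applies to $G$ after the
deterministic terms, those with $\pi_{j}=1$, are split into small pieces.

Let $D=M(I-\Pi)$. Since $DQ=0$, a stable fit has
$\hat{M}-M\Pi=D(W-I)QG^{-1}Q^{\T}$. The last claim now follows from
$$
\E\|D(W-I)Q\|^{2}=\sum_{j}(1/\pi_{j}-1)\,\Pi(j,j)\,\|D(:,j)\|^{2}\leq\|D\|^{2}/q.
\qedhere
$$
\end{proof}

\subsection{Hierarchical matrices}
\label{sec:HSS}
Bisect the index set $\{1,\dots,N\}$ repeatedly to get a binary tree with levels
$0,\dots,P$. From now on, ``node'' means a node other than the root. A node
$\tau$ on level $p$ owns an index set $I_{\tau}$ of size $n_{\tau}=N/2^{p}$, and
its sibling is $\tau'$. We write $\sigma\subseteq\tau$ when
$I_{\sigma}\subseteq I_{\tau}$. There are fewer than $2N/m$ nodes, and
$$
\sum_{\tau}n_{\tau}=NP,\qquad\sum_{\tau}n_{\tau}^{2}\leq N^{2}.
$$
The blocks $M_{\tau}=A(I_{\tau},I_{\tau'})$ and the diagonal blocks of the leaves
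tile $A$. Let $A_{\tau}^{\rm row}$ and $A_{\tau}^{\rm col}$ be $A(I_{\tau},:)$ and
$A(:,I_{\tau})$ with the block $A(I_{\tau},I_{\tau})$ replaced by zero.

\begin{definition}
The matrix $A$ is \textit{HODLR of rank $k$} if every $M_{\tau}$ has rank at most
$k$. It is \textit{HSS of rank $k$} if every $A_{\tau}^{\rm row}$ and every
$A_{\tau}^{\rm col}$ has rank at most $k$.
\end{definition}

Both classes are closed sets, and the first contains the second. A subscript
$\tau$ on $\theta$, $e$ or $x$ refers to the block $M_{\tau}$. In particular,
$\Ehod^{2}=\sum_{\tau}\theta_{\tau}$.

\section{Computation of HSS approximations from few products}

Section \ref{sec:exact} treats matrices of exact rank. Sections
\ref{sec:general} and \ref{sec:small} give two ways of selecting rows in every
block of an arbitrary matrix. Their aim is to find projectors $\Pi_{\tau}$ with
\begin{equation}
\label{eq:goal}
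\sum_{\tau}x_{\tau}(\Pi_{\tau})\leq\varepsilon E^{2},
\end{equation}
where $E$ is $\Ehod$ or $\Ehss$. Section \ref{sec:recompress} turns such
projectors into factorizations. Throughout, we set
$$
\eta=\varepsilon/200,\qquad q=\max\{12800/\varepsilon^{2},\ 8\ln(100N^{2})\},
$$
and take $r$ from Lemma \ref{lem:pivot}. No attempt is made to optimize constants.

\subsection{A scheme for matrices of exact rank}
\label{sec:exact}
Algorithm 1 runs cross approximation \cite{bebendorf} on all blocks at once. It
finds incorrect rows with a random test in the style of Freivalds \cite{freivalds}.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textit{Input:} Access to an HODLR matrix $A$.\quad
\textit{Output:} $B=A$ in factored form.

\rule{\textwidth}{0.5pt}
\begin{tabbing}
\hspace{6mm}\=\kill
Let $B$ agree with $A$ on the diagonal blocks of the leaves and vanish elsewhere.\\
Draw a Gaussian vector $\omega$ and set $z=A\omega-B\omega$.\\
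\textbf{while} some $z(i)\neq0$\\
\>Visit the nodes $\tau$ with $i\in I_{\tau}$, leaf first, until $v=(A-B)(i,I_{\tau'})\neq0$.\\
\>Pick $j$ with $v(j)\neq0$ and form $w=(A-B)(I_{\tau},j)$.\\
\>Add $w\,v/v(j)$ to $B(I_{\tau},I_{\tau'})$, and update $z=(A-B)\omega$.\\
\textbf{end while}
\end{tabbing}
\end{minipage}}

\vspace{1mm}
\textsc{Algorithm 1:} Exact recovery from one product.
\end{center}

\begin{prop}
\label{prop:exact}
If $A$ is HODLR of rank $k$, then Algorithm 1 returns $A$ with probability one. It
uses at most $N(m+3kP)$ entries and $O(Nk^{2}P)$ operations.
\end{prop}

\begin{proof}
If $z(i)\neq0$, then row $i$ of $A-B$ is nonzero, so the search succeeds. An
update is one step of Gaussian elimination on $(A-B)(I_{\tau},I_{\tau'})$ and
lowers its rank by one. Each block is thus updated at most $k$ times. The search
reads at most $n_{\tau}+n_{\tau}/2+\cdots\leq2n_{\tau}$ entries, the column has
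$n_{\tau}$ entries, and the work is $O(kn_{\tau})$. Summing over $\tau$ gives the
costs.

The matrix $B$ is determined by $A$ and a list of index pairs of bounded length.
It therefore lies in a finite set that does not depend on $\omega$. Almost surely,
$(A-B)\omega\neq0$ for all $B\neq A$ in that set. Then $z=0$ implies $B=A$.
\end{proof}

\subsection{A scheme for arbitrary matrices}
\label{sec:general}
We would like to follow the random pivot sequence in every block. Its
probabilities are unknown, but the weight of any one row is known once the row has
been read. Algorithm 2 therefore proposes rows according to the sampled residual
of the whole matrix, and corrects the proposals by rejection. Large blocks are
proposed less often, so that all levels cost the same.

For a single low-rank approximation, rejection sampling of pivots appears in
\cite{reject}, and a small recycled sample in \cite{itercur}. Checking sketched
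candidates exactly, so that a sketch can be reused, is a device from data
structures for linear programming \cite{blss}.

The algorithm keeps a projector $\Pi_{\tau}$ of rank $d_{\tau}\leq r$ for each
node. Let $\hat{A}$ consist of the diagonal leaf blocks of $A$ and the fits
$\hat{M}_{\tau}$. The uniform variables in (\ref{eq:fit}) are drawn once per node,
at the start. For $i\in I_{\tau}$, let
$a_{\tau i}=\|M_{\tau}(i,:)(I-\Pi_{\tau})\|^{2}$ if $d_{\tau}<r$, and
$a_{\tau i}=0$ if $d_{\tau}=r$. Set
$$
\gamma=3\,(100NP)^{2/s},\qquad K=\lceil1200\,\gamma NPr/(m\eta)\rceil.
$$

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textit{Input:} Access to $A$; the numbers $k$, $\varepsilon$, $s$.\quad
\textit{Output:} ON-bases for the $\Pi_{\tau}$.

\rule{\textwidth}{0.5pt}
\begin{tabbing}
\hspace{6mm}\=\hspace{6mm}\=\kill
Draw an $N\times s$ Gaussian matrix $R$, form $S=AR$, and set all $\Pi_{\tau}=0$.\\
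Maintain $\rho_{i}=\|(S-\hat{A}R)(i,:)\|^{2}/s$ for $i=1,\dots,N$.\\
\textbf{loop} $K$ times, stopping early if all $\rho_{i}$ vanish\\
\>Draw $i$ with probability proportional to $\rho_{i}$.\\
\>Draw a node $\tau$ with $i\in I_{\tau}$, with probability proportional to $1/n_{\tau}$.\\
\>Read $M_{\tau}(i,:)$ and compute $a_{\tau i}$.\\
\>With probability $\min\{1,\,a_{\tau i}/(\gamma\rho_{i})\}$:\\
\>\>add this row to the range of $\Pi_{\tau}$, and update $\hat{M}_{\tau}$ and $\rho$.\\
\textbf{end loop}
\end{tabbing}
\end{minipage}}

\vspace{1mm}
\textsc{Algorithm 2:} Selecting rows in all blocks from $s$ products.
\end{center}

\begin{prop}
\label{prop:general}
Let $1\leq s\leq\lceil\log N\rceil$. With probability at least $0.94$, Algorithm 2
achieves (\ref{eq:goal}) with $E=\Ehod$, reads $O(\gamma NP^{2}r/\eta+NPqr)$
entries, and uses $\tO(\gamma Nk^{2})$ operations.
\end{prop}

\begin{proof}
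\textit{Step 1: A reference process.} Run the algorithm in continuous time,
without the limit $K$, by proposing each pair $(\tau,i)$ with $i\in I_{\tau}$ at
rate $\gamma\rho_{i}/n_{\tau}$. The successive proposals then have the law
prescribed by Algorithm 2. Acceptances and rejections of $(\tau,i)$ occur at the rates
\begin{equation}
\label{eq:rates}
\min\{a_{\tau i},\gamma\rho_{i}\}/n_{\tau}\qquad\mbox{and}\qquad
(\gamma\rho_{i}-a_{\tau i})_{+}/n_{\tau}.
\end{equation}

Let the \textit{reference process} add row $i$ to block $\tau$ at rate
$a_{\tau i}/n_{\tau}$. It is independent of $R$ and of the uniform variables $u$
of the fits. In each block it follows the random pivot sequence for at most $r$
steps. It makes at most $\sum_{\tau}n_{\tau}=NP$ jumps in all.

Evaluate $\hat{A}$ and $\rho$ along the reference process. Declare each jump
\textit{missed} with probability $(1-\gamma\rho_{i}/a_{\tau i})_{+}$, using the
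values just before the jump. Also insert idle events $(\tau,i)$ at rate
$(\gamma\rho_{i}-a_{\tau i})_{+}/n_{\tau}$. Given $R$ and $u$, the jumps that are
not missed and the idle events have exactly the rates (\ref{eq:rates}). We may
thus use them as the acceptances and rejections of the algorithm until the first
missed jump. The algorithm ignores that jump and continues with its own
randomness. In Steps 2--4, all quantities refer to the reference process.

\textit{Step 2: No jump is missed.} Condition on the reference trajectory and on
$u$. This fixes $\hat{A}$ at all times and leaves $R$ Gaussian. Just before a jump
$(\tau,i)$, the variable $\rho_{i}$ has the law of
$\|(A-\hat{A})(i,:)\|^{2}\chi_{s}^{2}/s$. Because
$\hat{M}_{\tau}=\hat{M}_{\tau}\Pi_{\tau}$, we have
$\|(A-\hat{A})(i,:)\|^{2}\geq a_{\tau i}$. The Chernoff bound
$\Pr(\chi_{s}^{2}\leq zs)\leq(z\exp(1-z))^{s/2}$ for $0<z<1$ now gives
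$$
\Pr(\gamma\rho_{i}<a_{\tau i})\leq(3/\gamma)^{s/2}=1/(100NP).
$$
So with probability at least $0.99$, no jump is ever missed. Next, condition on
the trajectory alone. By Lemma \ref{lem:fit}, all fits along it are stable except
with probability $\sum_{\tau}n_{\tau}^{2}\exp(-q/8)\leq0.01$.

\textit{Step 3: The error becomes small.} While $d_{\tau}<r$ and $e_{\tau}>0$,
block $\tau$ waits a mean time $n_{\tau}/e_{\tau}$ for its next jump. Each such
state thus contributes $n_{\tau}$ to the mean of $\int e_{\tau}\,dt$, and
\begin{equation}
\label{eq:holding}
\E\int_{0}^{\infty}e_{\tau}(t)\,1_{\{d_{\tau}(t)<r\}}\,dt\leq n_{\tau}r.
\end{equation}
The function $x_{\tau}(t)1_{\{d_{\tau}(t)<r\}}$ is non-increasing and is bounded
by this integrand. Its mean is therefore at most $n_{\tau}r/t$. On the event
$d_{\tau}(t)=r$ we use Lemma \ref{lem:pivot} and (\ref{eq:xe}). Together,
$$
\E\,x_{\tau}(t)\leq\frac{n_{\tau}r}{t}+\eta\theta_{\tau},\qquad
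\E\int_{0}^{t}e_{\tau}\leq n_{\tau}r+t(1+\eta)\theta_{\tau}.
$$
Summing over $\tau$ at the time $t_{*}=NPr/(\eta\Ehod^{2})$ gives
\begin{equation}
\label{eq:tstar}
\E\sum_{\tau}x_{\tau}(t_{*})\leq2\eta\Ehod^{2},\qquad
\E\int_{0}^{t_{*}}\sum_{\tau}e_{\tau}\leq\frac{3NPr}{\eta}.
\end{equation}
If $\Ehod=0$, take $t_{*}=\infty$. Every block then reaches $e_{\tau}=0$ within
$k<r$ jumps, and (\ref{eq:tstar}) follows from (\ref{eq:holding}). By Markov's
inequality, (\ref{eq:goal}) holds at time $t_{*}$ with probability at least $0.99$.

\textit{Step 4: $K$ proposals suffice.} Let $\kappa=\sum_{p=1}^{P}2^{p}/N$, so that
$1/m\leq\kappa\leq2/m$. The rates (\ref{eq:rates}) have total
$\gamma\kappa\sum_{i}\rho_{i}$, whose average over $R$ is
$$
\gamma\kappa\,\|A-\hat{A}\|^{2}
=\gamma\kappa\sum_{\tau}\bigl(e_{\tau}+\|\hat{M}_{\tau}-M_{\tau}\Pi_{\tau}\|^{2}\bigr).
$$
Count the events with these rates that occur by time $t_{*}$ while all current
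fits are stable. By Lemma \ref{lem:fit} and (\ref{eq:tstar}), the mean count is at most
$$
\gamma\kappa\,(1+4/q)\,3NPr/\eta\leq12\,\gamma NPr/(m\eta)\leq K/100.
$$
So the count is at most $K$ with probability at least $0.99$. If the four events
of Steps 2--4 all occur, the algorithm reaches the reference state at time $t_{*}$
within $K$ proposals. Later proposals only enlarge the projectors, so
(\ref{eq:goal}) holds for the output.

\textit{Step 5: Cost.} The row read in one proposal has mean length
$P/\kappa\leq Pm$. With probability at least $0.99$, these rows thus have total
length $O(KPm)=O(\gamma NP^{2}r/\eta)$. Computing $a_{\tau i}$ takes $O(r)$
operations per entry. Drawing $i$ takes $O(\log N)$ operations with a tree of
partial sums.

Let $J_{\tau}$ be the column set of the last fit of block $\tau$ in the reference
process. If no jump is missed, it contains all columns that the algorithm reads in
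that block. With probability at least $0.99$,
$\sum_{\tau}n_{\tau}|J_{\tau}|\leq200NP(qr+1)$. The weight of each such column
changes $O(\log N)$ times. After an acceptance we update $G^{-1}$ by one rank-one
correction per changed weight, and then border it with the new basis vector. When
the fits are stable, all intermediate matrices are positive definite, because no
column is ever removed. A correction costs $O(d_{\tau}^{2})=O(n_{\tau}r)$. The
bordering and the recomputation of $\hat{M}_{\tau}R(I_{\tau'},:)$ and $\rho$ cost
$O(n_{\tau}(|J_{\tau}|+r)s+n_{\tau}\log N)$ per acceptance. There are at most $r$
acceptances per block, so these costs total $O(NPqr^{2}\log N)=\tO(Nk^{2})$.

We have excluded six events, each of probability at most $0.01$.
\end{proof}

\begin{remark}
For fixed $\varepsilon$ and $s=\lceil\log N\rceil$, we have $\gamma=O(1)$, and the
number of entries is $O(Nk\log(2k)\log^{2}N)$.
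\end{remark}

\subsection{A scheme for small ranks}
\label{sec:small}
When $k$ is small, nestedness allows us to use only $k+3$ products. The
\textit{leverage} of row $i$ in a matrix $Z$ is the largest value of $v(i)^{2}$
over vectors $v$ of norm at most one in the range of $Z$. The leverages sum to the
rank of $Z$. Deleting other rows cannot lower the leverage of a row, so rows of
high leverage can be found by repeated pruning \cite{cdw}. Algorithm 3 prunes along
the tree, after a random scaling as in precision sampling \cite{ako}.

As in \cite{martinsson}, we work with the matrices
$$
Z_{\sigma}=A_{\sigma}^{\rm row}R=S(I_{\sigma},:)-A(I_{\sigma},I_{\sigma})R(I_{\sigma},:).
$$
We compute each row that we need exactly, from $n_{\sigma}$ entries. Set $s=k+3$ and
\begin{gather*}
h=4P\ln(4N),\qquad c=\lceil s(h+1)\rceil,\qquad L=2+4P^{2}r/\eta,\\
\xi=1/(2cL),\qquad K'=\lceil8(r+\ln(200N))/\xi\rceil.
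\end{gather*}

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textit{Input:} Access to $A$; the numbers $k$, $\varepsilon$.\quad
\textit{Output:} ON-bases for the $\Pi_{\tau}$.

\rule{\textwidth}{0.5pt}
\begin{tabbing}
\hspace{6mm}\=\hspace{6mm}\=\kill
Draw an $N\times(k+3)$ Gaussian matrix $R$ and form $S=AR$.\\
\textbf{loop} over $K'$ passes\\
\>Draw new independent uniform variables $w_{1},\dots,w_{N}\in(0,1)$.\\
\>\textbf{loop} over the nodes $\sigma$, children before parents\\
\>\>The candidates are $I_{\sigma}$ for a leaf, and otherwise the children's survivors.\\
\>\>Form the matrix with rows $w_{i}^{-1/2}Z_{\sigma}(i,:)$ for the candidates $i$.\\
\>\>The survivors at $\sigma$ are its rows of leverage at least $1/(h+1)$.\\
\>\textbf{end loop}\\
\textbf{end loop}\\
Let $\Pi_{\tau}$ project onto the span of all $M_{\tau}(i,:)$ such that $i$ ever survived at $\tau$.
\end{tabbing}
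\end{minipage}}

\vspace{1mm}
\textsc{Algorithm 3:} Selecting rows in all blocks from $k+3$ products.
\end{center}

A node has at most $c$ survivors in each pass. For $i\in I_{\tau}$, let
$\mu_{\tau i}$ be the smallest leverage of row $i$ in the unscaled matrices
$Z_{\sigma}$, taken over the nodes $\sigma\subseteq\tau$ with $i\in I_{\sigma}$.
There are at most $P$ such nodes.

\begin{lem}
\label{lem:survive}
Given $R$, row $i$ survives at $\tau$ in one pass with probability at least
$\mu_{\tau i}/2$.
\end{lem}

\begin{proof}
Assume $\mu_{\tau i}>0$. For each node $\sigma$ as above, pick a unit vector
$v_{\sigma}$ in the range of $Z_{\sigma}$ with $v_{\sigma}(i)^{2}\geq\mu_{\tau i}$.
With probability at least $3/4$, all $w_{j}$ with $j\neq i$ are at least $1/(4N)$.
Also $\E[w_{j}^{-1}1_{\{w_{j}\geq1/(4N)\}}]=\ln(4N)$. By Markov's inequality and a
union bound, with probability at least $1/2$ we have
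$\sum_{j\neq i}v_{\sigma}(j)^{2}/w_{j}\leq h$ for all these $\sigma$.
Independently, $w_{i}\leq\mu_{\tau i}$ with probability $\mu_{\tau i}$, and then
$v_{\sigma}(i)^{2}/w_{i}\geq1$. When both events occur, row $i$ has scaled leverage
at least $1/(h+1)$ at every such $\sigma$, whatever the other candidates are.
\end{proof}

Let $H$ be a closest HSS matrix of rank $k$ to $A$. Put $\Delta=A-H$ and
$\delta_{\tau}=\|\Delta(I_{\tau},:)\|^{2}$, so that
$\sum_{\tau}\delta_{\tau}=P\Ehss^{2}$.

\begin{lem}
\label{lem:lev}
Fix $\tau$, a projector $\Pi$, and a row $i$ with
$a=\|M_{\tau}(i,:)(I-\Pi)\|^{2}>0$. There is a function $\lambda\geq0$ of $R$ with
$\E\,\lambda\leq4P\delta_{\tau}$ such that
$\mu_{\tau i}\geq a/(2e_{\tau}(\Pi)+\lambda)$ almost surely.
\end{lem}

\begin{proof}
Let $y\in\mathbb{R}^{N}$ be the unit vector that equals
$(I-\Pi)M_{\tau}(i,:)^{\T}/\sqrt{a}$ on $I_{\tau'}$ and vanishes elsewhere. Let
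$\sigma\subseteq\tau$ with $i\in I_{\sigma}$. The vector $A_{\sigma}^{\rm row}y$ has
$i$'th entry $\sqrt{a}$ and squared norm at most $e_{\tau}(\Pi)$.

Choose an $N\times(k+1)$ matrix $X$ with orthonormal columns whose range contains
the row space of $H_{\sigma}^{\rm row}$ and row $i$ of $A_{\sigma}^{\rm row}$. Put
$g=(X^{\T}R)^{\dagger}X^{\T}y$, so that $X^{\T}(Rg-y)=0$ almost surely. Then
$$
Z_{\sigma}g=A_{\sigma}^{\rm row}y+f_{\sigma},\qquad
f_{\sigma}=A_{\sigma}^{\rm row}(Rg-y)=D(Rg-y),
$$
where $D=\Delta_{\sigma}^{\rm row}(I-XX^{\T})$. Moreover $f_{\sigma}(i)=0$. The
leverage of row $i$ in $Z_{\sigma}$ is therefore at least
$a/(2e_{\tau}(\Pi)+2\|f_{\sigma}\|^{2})$.

An $l\times s$ Gaussian matrix $\Omega$ with $s\geq l+2$ satisfies
$\E(\Omega\Omega^{\T})^{-1}=I/(s-l-1)$; see \cite[Appendix A]{hmt}. With $l=k+1$
this gives $\E\|g\|^{2}\leq1$. The matrix $DR$ has mean zero and is independent of
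$X^{\T}R$, hence of $g$. Thus
$\E\|f_{\sigma}\|^{2}=\|D\|^{2}\,\E\|g\|^{2}+\|Dy\|^{2}\leq2\delta_{\tau}$. Take
$\lambda=2\sum_{\sigma}\|f_{\sigma}\|^{2}$.
\end{proof}

\begin{prop}
\label{prop:small}
With probability at least $0.98$, Algorithm 3 achieves (\ref{eq:goal}) with
$E=\Ehss$. The projectors have rank $\tO(k^{4})$, and the algorithm uses
$\tO(Nk^{4})$ entries and $\tO(Nk^{8})$ operations.
\end{prop}

\begin{proof}
A node has at most $2c$ candidates per pass. Hence the ranks are at most
$cK'=\tO(k^{4})$, and $O(NPcK')$ entries are read. The work, including the
orthonormalization of the selected rows, is $O(NP(cK')^{2})$.

Fix $\tau$ and condition on $R$. We extract a random pivot sequence for $M_{\tau}$
from the passes, which we imagine to continue indefinitely. Suppose that the pivots
so far have residual $e>0$, and let $p_{i}$ be the probabilities for the next
pivot. Call $i$ \textit{good} if $\mu_{\tau i}\geq p_{i}/L$.

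In the next pass, pad the list of survivors at $\tau$ with blanks to length $c$ and
pick one position uniformly. Let $\nu_{i}$ be the probability that this yields row
$i$. By Lemma \ref{lem:survive}, $\nu_{i}\geq\xi p_{i}$ for good $i$. If a good row
$i$ is picked, make it the next pivot with probability $\xi p_{i}/\nu_{i}$. On the
remaining event, use independent randomness to make each row $i$ that is not good
the next pivot with overall probability $\xi p_{i}$. This is possible since
$\xi\leq1$.

Each pass now produces a pivot with probability $\xi$, and that pivot has law $p$.
For every $R$, the pivots thus form a random pivot sequence. In particular they are
independent of $R$. Good pivots are survivors by construction. A binomial variable
with mean $K'\xi\geq2r$ is below $r$ with probability at most
$\exp(-K'\xi/8)\leq1/(200N)$. So with probability at least $0.99$, the first $K'$
passes complete $r$ steps, or end the sequence, at every node.

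Let $\lambda_{d}$ be the variable of Lemma \ref{lem:lev} for the $d$'th pivot and
the projector $\Pi_{d-1}$, with $\lambda_{d}=0$ if the sequence has ended. By
independence, $\E\,\lambda_{d}\leq4P\delta_{\tau}$. If the $d$'th pivot is not good,
then $a/(2e_{d-1}+\lambda_{d})<a/(Le_{d-1})$, and so
$x_{d-1}\leq e_{d-1}\leq\lambda_{d}/(L-2)$. On the event above, the range of
$\Pi_{\tau}$ contains those of the first $r$ pivots that precede the first pivot
that is not good. Hence
$$
x_{\tau}(\Pi_{\tau})\leq x_{r}+\frac{1}{L-2}\sum_{d=1}^{r}\lambda_{d}.
$$
By Lemma \ref{lem:pivot}, the sum of the right hand sides over $\tau$ has mean at most
$$
\eta\Ehod^{2}+\frac{4P^{2}r}{L-2}\,\Ehss^{2}\leq2\eta\Ehss^{2}.
$$
Markov's inequality completes the proof.
\end{proof}

\subsection{Recompression into nested orthonormal bases}
\label{sec:recompress}
Given the projectors, compute the fits (\ref{eq:fit}) with new uniform variables.
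Let $B_{\tau}$ be the truncated SVD of $\hat{M}_{\tau}$ at rank $k$. Let $B$ be the
HODLR matrix with these blocks and with the diagonal leaf blocks of $A$.

\begin{lem}
\label{lem:finish}
Suppose that (\ref{eq:goal}) holds with $E\geq\Ehod$, and that the projectors have
rank at most $d$, where $d\geq k$. With probability at least $0.97$, we have
$\|A-B\|\leq(1+\varepsilon)E$, and $B$ is computed from $O(NPqd)$ entries in
$O(NPqd^{2})$ operations.
\end{lem}

\begin{proof}
Consider one block and let $f=\|\hat{M}-M\Pi\|$. The matrix
$M_{\star}=U_{\star}U_{\star}^{\T}M\Pi$ has rank at most $k$, so
$$
\|M\Pi-B_{\tau}\|\leq f+\|\hat{M}-M_{\star}\|\leq2f+\|M\Pi-M_{\star}\|.
$$
Since $B_{\tau}=B_{\tau}\Pi$, we have $\|M-B_{\tau}\|^{2}=e+\|M\Pi-B_{\tau}\|^{2}$.
Likewise $e+\|M\Pi-M_{\star}\|^{2}=\theta+x$ by (\ref{eq:xe}). It follows that
$\|M-B_{\tau}\|\leq\sqrt{\theta+x}+2f$. Minkowski's inequality over the blocks gives
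$$
\|A-B\|\leq(1+\varepsilon/2)\,E+2\Bigl(\sum_{\tau}f_{\tau}^{2}\Bigr)^{1/2}.
$$
Note that $\sum_{\tau}e_{\tau}\leq2E^{2}$. By Lemma \ref{lem:fit} and Markov's
inequality, with probability at least $0.98$ all fits are stable and
$\sum_{\tau}f_{\tau}^{2}\leq800E^{2}/q\leq\varepsilon^{2}E^{2}/16$. This proves the
error bound. With probability at least $0.99$,
$\sum_{\tau}n_{\tau}|J_{\tau}|\leq200NP(qd+1)$. The work for one block is
$O(n_{\tau}d(|J_{\tau}|+d))$, which gives the costs.
\end{proof}

The last step is the standard upward compression \cite{xia}. The factor $2P$ for
greedy compression of this kind is due to Amsel \textit{et al.}\ \cite{amsel}.

\begin{lem}
\label{lem:nest}
From a factored HODLR matrix $B$ of rank $k$, one can compute in $O(Nk^{2}P)$
operations an HSS matrix $C$ of rank $k$ such that $\|B-C\|^{2}\leq2P\|B-H\|^{2}$
for every HSS matrix $H$ of rank $k$.
\end{lem}

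\begin{proof}
Work upwards. Let $W_{\tau}=I$ for a leaf, and let
$W_{\tau}={\rm diag}(U_{\sigma_{1}},U_{\sigma_{2}})$ for a node with children
$\sigma_{1},\sigma_{2}$. Let $\hat{U}_{\tau}$ hold $k$ leading left singular vectors
of $W_{\tau}^{\T}B_{\tau}^{\rm row}$, and put $U_{\tau}=W_{\tau}\hat{U}_{\tau}$.
Construct $V_{\tau}$ in the same way from $B^{\T}$. Let $C$ have the diagonal leaf
blocks of $B$ and the blocks $U_{\tau}U_{\tau}^{\T}B_{\tau}V_{\tau'}V_{\tau'}^{\T}$,
where $B_{\tau}=B(I_{\tau},I_{\tau'})$. The bases are nested, so $C$ is HSS of rank $k$.

Let $D_{\sigma}=W_{\sigma}W_{\sigma}^{\T}-U_{\sigma}U_{\sigma}^{\T}$. Since
$W_{\sigma}^{\T}H_{\sigma}^{\rm row}$ has rank at most $k$, we have
$\|D_{\sigma}B_{\sigma}^{\rm row}\|\leq\|(B-H)(I_{\sigma},:)\|$. Padded with zeros,
the $D_{\sigma}$ with $\sigma\subseteq\tau$ are mutually orthogonal projectors with
sum $I-U_{\tau}U_{\tau}^{\T}$. Therefore
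$$
\sum_{\tau}\|(I-U_{\tau}U_{\tau}^{\T})B_{\tau}\|^{2}
=\sum_{\tau}\sum_{\sigma\subseteq\tau}\|D_{\sigma}B(I_{\sigma},I_{\tau'})\|^{2}
=\sum_{\sigma}\|D_{\sigma}B_{\sigma}^{\rm row}\|^{2}\leq P\|B-H\|^{2}.
$$
The same bound holds for $\sum_{\tau}\|B_{\tau}(I-V_{\tau'}V_{\tau'}^{\T})\|^{2}$, and
$\|B-C\|^{2}$ is at most the total of the two sums.

For the cost, write $B_{\tau}=X_{\tau}Y_{\tau}^{\T}$ with $Y_{\tau}$ orthonormal. In
the computation of $\hat{U}_{\sigma}$, the matrix $B_{\sigma}^{\rm row}$ may then be
replaced by $[X_{\tau}(I_{\sigma},:)]_{\tau\supseteq\sigma}$, which has at most $kP$
columns. Its projection onto $U_{\sigma}$ is passed to the parent. Each of the
$O(N/k)$ nodes thus needs the SVD of a matrix of size at most $2k\times kP$, at cost
$O(k^{3}P)$. The remaining work is $O(n_{\tau}k^{2})$ per node.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A run that exceeds its stated cost is stopped and counted as a failure. Since
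$\gamma=\tO(N^{2/s})$, Proposition \ref{prop:general} and Lemma \ref{lem:finish}
produce the matrix $B$ of part (b), at the cost (\ref{eq:costb}), with probability
at least $0.91$. Lemma \ref{lem:nest}, with $H$ closest to $A$, then gives
$$
\|A-C\|\leq\|A-B\|+\sqrt{2P}\,\bigl(\|A-B\|+\Ehss\bigr)
\leq(2+3\sqrt{2P})\,\Ehss\leq7\sqrt{P}\,\Ehss.
$$

For part (a), let $s=\lceil\log N/\log\log N\rceil$. If $s\leq k+3$, apply part (b)
and note that $N^{2/s}\leq\log^{2}N$. Otherwise $k\leq\log N$, and we use
Proposition \ref{prop:small} in place of Proposition \ref{prop:general}. All powers
of $k$ are then absorbed in $\tO$.

Part (c) is Proposition \ref{prop:exact}, followed in the HSS case by Lemma
\ref{lem:nest} with $H=B=A$.
\end{proof}

\subsection{Lower bounds}
\label{sec:lower}
Any relative error bound forces exact recovery of the matrices in the class. Two
standard arguments then show that both kinds of access are needed.

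\begin{prop}
Suppose that a randomized, possibly adaptive algorithm uses at most $s$ products with
$A$ or $A^{\T}$ and at most $t$ entries, and recovers every HSS matrix of rank $k$
with probability at least $0.9$. Then $t\geq N(m-s)$, and $t\geq0.9N^{2}$ if $s=0$.
If it recovers every HODLR matrix of rank $k$ with this probability, then
$t\geq N(m+kP-s)$.
\end{prop}

\begin{proof}
Let $s=0$, and let $A$ have a single Gaussian entry at a uniformly random position.
This matrix is HSS of rank $k$. Until that entry is read, the algorithm behaves as
it does on the zero matrix. It therefore succeeds with probability at most $t/N^{2}$.

The matrices supported on the diagonal leaf blocks form a linear space of HSS
matrices of dimension $Nm$. Allowing also the first $k$ columns of each $M_{\tau}$
gives a linear space of HODLR matrices of dimension $N(m+kP)$. Draw $A$ from the
standard Gaussian law on the relevant space. The algorithm observes at most $sN+t$
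linear functionals of $A$. If this is less than the dimension, then given the
observations, $A$ is Gaussian on an affine space of positive dimension. The output
then equals $A$ with probability zero.
\end{proof}

Thus the single product in Theorem \ref{thm:main}(c) cannot be removed. For HODLR
matrices, the number of entries there is within a factor $4$ of the least possible
with one product.

\end{document}
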